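\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\Mira}{Mira \textsl{et al.}}
\newcommand{\sTTs}{\s T_1T_2\dotsm T_N\s^\top}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title[A short proof for the antibiotics time machine]{A short proof that the antibiotics time machine is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The antibiotics time machine problem asks for a sequence of drugs that leaves as much of a bacterial population as possible in the wild type.
Tran and Yang proved that it is NP-hard.
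We give a short proof by reduction from the clique problem.
It uses one mutant and one drug per vertex, has no auxiliary states or drugs, and rests on the equality case of a single inequality.
\end{abstract}
\maketitle

\section{Problem statement and results}
Treating bacteria with an antibiotic favors mutants that resist it.
A second antibiotic may drive some of those mutants back to the original genotype, known as the wild type.
\Mira~\cite{mira} proposed to exploit this effect by choosing the drugs and their order carefully, and they called the resulting procedure a \emph{time machine}.

In their model the genotypes are $d$ \defn{states}, which we write as the standard basis row vectors of $\mathbb{R}^d$.
The first of them, $\s$, is the wild type.
A population is a probability vector, and its coordinates are the \defn{weights} of the states.
An antibiotic acts on the right by a \defn{transition matrix}, meaning a nonnegative rational $d\times d$ matrix with all row sums equal to~$1$.
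The input is a set $\T$ of $K$ such matrices and a positive integer~$N$.
The population begins at~$\s$, and we seek a \defn{treatment plan} $T_1,\dotsc,T_N$ attaining
\begin{equation}\label{eqn:opt}
\max_{T_1,\dotsc,T_N\in\T}\ \sTTs .
\end{equation}

\Mira\ examined all $K^N$ plans and asked whether there is an efficient method.
Tran and Yang~\cite{ty15,ty17} answered with the following theorem.

\begin{thm}[Tran--Yang]\label{thm:opt}
Solving \eqref{eqn:opt} is NP-hard.
\end{thm}

An optimal plan tells us whether any given threshold can be met, so Theorem~\ref{thm:opt} is a consequence of their main theorem.

\begin{thm}[Tran--Yang]\label{thm:main}
Given $\T$, $N$ and a rational $\alpha\in[0,1]$, it is NP-hard to decide whether
\begin{equation}\label{eqn:dec}
\sTTs\geq\alpha\quad\text{for some }T_1,\dotsc,T_N\in\T.
\end{equation}
\end{thm}

This note gives a simpler proof of Theorem~\ref{thm:main}.
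Let the vertices of a graph name both the mutants and the drugs.
Drug $v$ turns a third of the wild type into mutant $v$, and turns a third of each neighbor of $v$ back into the wild type.
The best that can happen at any step is that the drug is adjacent to every mutant produced so far.
This happens at every step exactly when the plan lists a clique.

Section~\ref{sec:construction} writes down the matrices and Section~\ref{sec:proof} carries out this argument.
The only outside fact it needs is the NP-hardness of the clique problem~\cite{karp}.

\subsection{Related literature}
The proof in~\cite{ty15} starts from $3$-SAT.
Besides the wild type, it uses three states per variable, one per clause, a death state and a tally state.
It has seven matrices per clause, a starting matrix and a final matrix.
One first shows that a successful plan has a prescribed shape, and then that it encodes a consistent assignment.
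Our construction has one kind of mutant and one kind of matrix.
No shape has to be enforced, and one inequality gives both directions of the reduction.
The instances in~\cite{ty15} have the additional feature that $\alpha=1$.
We recover this in Section~\ref{sec:fixed} with a separate short argument, on which Theorem~\ref{thm:main} does not depend.

Several neighboring problems are known to be NP-hard.
Papadimitriou and Tsitsiklis~\cite{pt} treat unobserved Markov decision processes with a finite horizon.
Wu and He~\cite[Theorem~1]{wh} treat linear objectives for products of two stochastic matrices, encoding each clause of an $n$-variable formula by $2n+1$ states.
Reductions from set cover are standard for shortest reset words and their relatives; see~\cite{gh} and~\cite[Theorem~5]{cghj}.
These problems do not require the process to start and be measured at one and the same state, so their reductions need extra states or matrices before they apply to~\eqref{eqn:dec}.

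The closest construction to ours that we know is due to Vlassis, Littman and Barber~\cite{vlb}.
They also use one state and one action per vertex, with action $v$ leading to state~$v$.
Their problem concerns stationary randomized controllers; they put the graph in a cost matrix and apply the Motzkin--Straus theorem.
The clique problem has also been used to show that finding the most probable output of a hidden Markov model is NP-hard~\cite{lp}.
What we add is the two-way exchange with the wild type, which lets that one state both supply the weight and keep the score.

\subsection{Open problems}
The construction suggests two questions that we do not settle.
\begin{enumerate}
\item Our drugs move weight only to or from the wild type.
Does this special case stay NP-hard when the number of drugs is bounded?
\item \Mira\ derive their matrices from fitness landscapes on a hypercube of genotypes.
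Can the reduction be carried out with matrices of that form?
\end{enumerate}

\section{Reduction construction}\label{sec:construction}
Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $1\leq k\leq n$.
The \defn{clique problem} asks whether $G$ has $k$ pairwise adjacent vertices.
It is NP-hard~\cite{karp}.

The states are the wild type $\s$ and one mutant $\bv$ for each $v\in V$.
For each $v\in V$, define a transition matrix $M_v$ by giving its row at each state~$\z$:
\[
\z M_v=\begin{cases}
\frac23\,\s+\frac13\,\bv & \text{if $\z=\s$,}\\[3pt]
\frac23\,\bu+\frac13\,\s & \text{if $\z=\bu$ for a neighbor $u$ of $v$,}\\[3pt]
\z & \text{otherwise.}
\end{cases}
\]
Take
\[
\T=\{M_v:v\in V\},\qquad N=k,\qquad \alpha=\tfrac12\bigl(1+3^{-k}\bigr).
\]
There are $n$ matrices of order $n+1$, their entries lie in $\{0,\frac13,\frac23,1\}$, and $\alpha$ has $O(k)$ bits.
The instance can therefore be written in polynomial time, even with $N$ in unary.

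\section{Proof of Main Theorem}\label{sec:proof}

\begin{lem}\label{lem:clique}
For all $v_1,\dotsc,v_k\in V$ we have $\s M_{v_1}\dotsm M_{v_k}\s^\top\leq\alpha$, with equality if and only if $v_i$ is adjacent to $v_j$ whenever $i<j$.
\end{lem}

\begin{proof}
Let $w_t$ be the weight of $\s$ after $t$ steps, so that $w_0=1$.
No step removes more than a third of the weight of a state, so a positive weight stays positive.
In particular $\s$ is never empty, and a mutant $\bv$ gains weight precisely when $M_v$ is applied.
Hence the mutants with positive weight just before step $t$ are exactly $\bv_1,\dotsc,\bv_{t-1}$, and together they weigh $1-w_{t-1}$.

In step $t$, the wild type keeps two thirds of its weight and receives one third of the weight on the neighbors of~$v_t$.
Therefore
\begin{equation}\label{eqn:step}
w_t\leq\tfrac23\,w_{t-1}+\tfrac13\,(1-w_{t-1}),
\end{equation}
with equality if and only if $v_t$ is adjacent to each of $v_1,\dotsc,v_{t-1}$.
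Rearranged, \eqref{eqn:step} says that the sequence $3^t(2w_t-1)$, which starts at~$1$, is nonincreasing.
So $w_k\leq\frac12(1+3^{-k})=\alpha$, with equality if and only if \eqref{eqn:step} is an equality for every $t=1,\dotsc,k$.
\end{proof}

Adjacent vertices are distinct, since $G$ has no loops.
By Lemma~\ref{lem:clique}, then, \eqref{eqn:dec} holds if and only if $G$ has a clique of size~$k$.
This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:opt}.\qed

\subsection{Fixed thresholds}\label{sec:fixed}
For completeness, we show that the threshold can also be fixed in advance, for instance at~$1$.
This variant combines the standard covering automaton~\cite{gh,cghj} with the opening step, tally state and final matrix of~\cite{ty15}.

\begin{prop}
For each fixed rational $\alpha\in(0,1]$, deciding \eqref{eqn:dec} is NP-hard.
\end{prop}

\begin{proof}
Given a graph $(V,E)$ with $E\neq\varnothing$ and an integer $1\leq k\leq|V|$, it is NP-hard to decide whether some set of at most $k$ vertices meets every edge~\cite{karp}.
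Take as states $\s$, a tally state $\f$, and the edges.
For $v\in V$, let $C_v$ send the edges at $v$ to~$\f$.
Let $F$ send $\f$ to $\alpha\s+(1-\alpha)\f$.
Each of these matrices sends $\s$ to the uniform distribution on the edges and fixes all remaining states.
Put $\T=\{F\}\cup\{C_v:v\in V\}$ and $N=k+2$.

If $v_1,\dotsc,v_k$ (repetitions allowed) meet every edge, then the plan $F,C_{v_1},\dotsc,C_{v_k},F$ ends with weight $\alpha$ at~$\s$.
Conversely, the weight of $\s$ after a step is at most $\alpha$ times the weight of $\f$ before it.
A plan satisfying \eqref{eqn:dec} thus has all its weight at $\f$ after step $k+1$.
Every edge receives weight in step~$1$ and keeps it until $C_v$ is applied for one of its endpoints~$v$.
So the at most $k$ vertices used in steps $2,\dotsc,k+1$ meet every edge.
\end{proof}

\end{document}
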